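# Limit laws for consistent reconstruction without dither: Poisson processes and lattice points near analytic curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistent reconstruction is usually analyzed by treating quantization errors as independent uniform random variables. We prove that this model gives the exact limit law for the deterministic Sigma-Delta modulator of any order $r\ge1$ with a non-saturating quantizer. Fix almost any realization of a bandlimited stationary Gaussian process whose spectral density is bounded below on some interval, and draw the sampling rate $\lambda$ uniformly from $[L,2L]$. As $L\to\infty$, the samples that nearly hit a quantizer threshold converge to a planar Poisson process. Moreover, $\lambda^{r+1}$ times the worst case reconstruction error converges in law, with all moments, to the limit predicted by the noise model.

The Poisson law holds for a general class of Gaussian phases. It yields Sinai's conjecture on lattice points in thin strips for almost every star-shaped arc in certain Gaussian families of real-analytic arcs. It also yields the Berry–Tabor conjecture for the desymmetrized Laplace spectrum of almost every surface in certain Gaussian families of analytic spheres of revolution.

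## 1. Introduction

This paper concerns the recovery of a bandlimited signal from the output of a Sigma-Delta ($\Sigma\Delta$) modulator. Let $\mathcal B$ be the space of real continuous functions of at most polynomial growth whose Fourier transform is supported in $[-\pi,\pi]$. Given an order $r\ge1$, a step $\delta>0$ and a sampling rate $\lambda\ge2$, the modulator maps a signal $f$ to the unique sequences $(q_n)_{n\in\mathbb Z}$ and $(u_n)_{n\in\mathbb Z}$ with

$$\Delta^ru_n=f(n/\lambda)-q_n,\quad q_n\in\delta(\mathbb Z+\tfrac12),\quad -\tfrac\delta2\le u_n<\tfrac\delta2,\quad u_{1-r}=\dots=u_0=0.\tag{1.1}$$

Here $\Delta u_n=u_n-u_{n-1}$. The decoder sees only $(q_n)$. An estimate $\widetilde f\in\mathcal B$ is *consistent* if some sequence $(\widetilde u_n)$ satisfies

$$\forall n\in\mathbb Z,\qquad \Delta^r\widetilde u_n=\widetilde f(n/\lambda)-q_n,\qquad|\widetilde u_n|\le\delta/2.\tag{1.2}$$

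The worst case error at a time $t_0$ is

$$W_\lambda=\sup\{|\widetilde f(t_0)-f(t_0)|:\widetilde f\text{ is consistent}\}.\tag{1.3}$$

Powell and Whitehouse [18] bounded the analogous error in $\mathbb R^d$ when the round-off errors are independent and uniform. That model can be enforced by adding dither. In (1.1) there is no dither, and every $u_n$ is determined by one analytic function. We ask whether the model nevertheless gives the right answer.

The question has a geometric form. Let $t_n^\lambda=(n+r/2)/\lambda$, choose phases $S_n^\lambda\equiv u_n/\delta+\frac12\pmod 1$, and consider the planar configuration

$$\Pi_\lambda=\{(t_n^\lambda,\ \lambda(m-S_n^\lambda)):n,m\in\mathbb Z\}.\tag{1.4}$$

We say that a function $H$ *separates* a configuration $\Pi$ if $H(t)\le y$ for all $(t,y)\in\Pi$ with $y>0$, and $H(t)\ge y$ for all $(t,y)\in\Pi$ with $y\le0$. The set

$$P(\Pi)=\{H\in\mathcal B:H\text{ separates }\Pi\}$$

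is an infinite dimensional counterpart of the error polytope in [18]. The errors of consistent estimates are exactly the rescaled $r$th differences of elements of $P(\Pi_\lambda)$.

The error is therefore governed by the rare samples for which $u_n$ lies within $O(\delta/\lambda)$ of $\pm\delta/2$. Under the noise model these samples become a Poisson process. For the true modulator they are lattice points in a strip of bounded area around a large analytic curve. Whether such lattice points are Poisson distributed is a problem of Sinai, motivated by the Berry–Tabor conjecture on integrable spectra.

### Overview and main results

Our first main result, Theorem 5.1, is an almost sure Poisson law for Gaussian phases that satisfy a conditional variance bound. For almost every realization, $\Pi_\lambda$ converges in law to the unit intensity Poisson process $\Pi$ when $\lambda$ is uniform in $[L,2L]$ and $L\to\infty$. The realization is held fixed, so $\lambda$ is the only source of randomness.

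Our second main result, Theorem 6.2, applies this to (1.1). Let $f=f_0+g$, where $f_0\in\mathcal B$ is arbitrary and $g$ is a bandlimited stationary Gaussian process with spectral density bounded below on some interval. For almost every $g$, the error $\delta^{-1}\lambda^{r+1}W_\lambda$ converges in law and with all moments to

$$\mathcal W_r=\sup\{|H^{(r)}(0)|:H\in P(\Pi)\}.\tag{1.5}$$

In particular,

$$\lim_{L\to\infty}\frac1L\int_L^{2L}\lambda^{2r+2}\,W_\lambda^2\,d\lambda=\delta^2\,\mathbb E\mathcal W_r^2\in(0,\infty).\tag{1.6}$$

The constant does not depend on the signal, and it equals the constant of the uniform noise model.

Our third main result, Theorem 7.4, concerns a sphere of revolution with one nondegenerate equator, whose metric is perturbed by a Gaussian power series with coefficients that do not decay too fast. Almost surely its Laplace eigenvalues, after removal of the reflection symmetry, have Poisson local statistics and exponentially distributed gaps. The corresponding lattice point statement is Theorem 7.2.

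All of these results use infinitely many Gaussian parameters. They do not identify an explicit signal, curve or surface. They also do not cover modulators whose quantizer saturates.

Section 2 reviews earlier work and fixes notation. Section 3 proves the conditional variance bounds, and Section 4 relates reconstruction errors to point processes. Sections 5, 6 and 7 contain the three main theorems.

## 2. Background and notation

### 2.1. Noise models and lattice points

For independent uniform noise and $N$ suitably distributed random measurement vectors in $\mathbb R^d$, the mean squared worst case error is $O(N^{-2})$ [18]. Knight [13] used Poisson processes to study estimators in such feasible sets under independent noise.

For $\Sigma\Delta$ modulation, linear filters give the deterministic error bound $O(\lambda^{-r})$ [5]. When $r=1$, Güntürk [8] improved this to $O(\lambda^{-4/3+\epsilon})$ at points where $f'\neq0$. Thao and Vetterli [22] proposed the mean squared rate $\lambda^{-2r-2}$ for consistent reconstruction and supported it numerically. Thao [21] proved a lower bound of that order for periodic signals. Rigorous forms of the white noise hypothesis, such as [7, 11], describe spectra or the joint law of a fixed number of errors. They do not control the rare events recorded by (1.4).

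Berry and Tabor [2] conjectured that the energy levels of a generic integrable system have Poisson statistics. Sinai [20] formulated a lattice point version. If $\Gamma$ is a typical curve and $R$ is large and random, then the number of integer points between $(R+c_1/R)\Gamma$ and $(R+c_2/R)\Gamma$ should be asymptotically Poisson.

Sinai proved an averaged form of this for a class of random curves, and Major [15] proved an almost sure form; see also [17]. These are the closest predecessors of Theorem 5.1. Their random curves are rough, and in particular not twice differentiable, so their theorems do not apply to smooth metrics; see the survey [16]. For flat tori there are results on pair correlation [6, 19] and on averaged triple correlation [1]. For circular annuli of growing area there is a central limit theorem [10]. We are not aware of an earlier proof of the full Poisson law for analytic curves or for a smooth Riemannian surface.

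Our proof borrows two ideas. Comparing two dilations in a second moment is the approach of Sinai and Major. Dividing time into blocks and excluding double hits within a block is standard in extreme value theory [14]. Together they reduce the problem to configurations in which at most two samples are close. Such configurations can be handled by polynomial interpolation, even for analytic processes.

**Example 2.1 (Constant inputs).** Some genericity is necessary. If $r=1$ and $f=0$, then $u_n$ alternates between $0$ and $-\delta/2$, and $\Pi_\lambda$ has no Poisson limit. Averaging over constant inputs does not restore the noise model. The best mean squared error from $N$ outputs then has order $N^{-3}$ [9], whereas the model predicts $N^{-4}$.

### 2.2. Preliminaries and notation

The constants $c,C>0$ may change from line to line. They never depend on $L$ or on the sampling rates.

For $\theta>1$, we write $\langle\cdot\rangle_{L,\theta}$ for the average over $\lambda\in[L,\theta L]$. It may be taken over all real $\lambda$ or over the integers only, and the proofs cover both choices. A family of configurations $(\Pi_\lambda)$ *obeys the Poisson law* on an open interval $I$ if, for every $\theta>1$, its law under $\langle\cdot\rangle_{L,\theta}$ converges as $L\to\infty$ to the unit intensity Poisson process on $I\times\mathbb R$. Configurations carry the vague topology. By the Laplace functional criterion [12], this is equivalent to

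$$\langle V_\lambda(w)\rangle_{L,\theta}\to e^{-\int w},\qquad\text{where}\quad V_\lambda(w)=\prod_{p\in\Pi_\lambda}(1-w(p)),\tag{2.1}$$

for all continuous compactly supported $w:I\times\mathbb R\to[0,1)$.

If a Gaussian variable has standard deviation $\sigma$, then its reduction modulo 1 has a density $\varrho$ with

$$\varrho\le1+1/\sigma,\qquad\text{and}\qquad|\varrho-1|\le e^{-\sigma^2}\ \text{ if }\sigma\ge1.\tag{2.2}$$

The first bound compares a unimodal sum with an integral. The second follows from the Fourier series of $\varrho$.

For a centered Gaussian process $g$ and a function $\psi$, let $\|\psi\|_g$ be the least constant such that $|\ell(\psi)|\le\|\psi\|_g\operatorname{sd}\ell(g)$ for every finite linear combination $\ell$ of point evaluations. This is the Cameron–Martin norm. Gaussian conditioning is orthogonal projection, so

$$\ell_1(\psi)=\dots=\ell_p(\psi)=0\quad\Longrightarrow\quad\operatorname{sd}\big(\ell(g)\mid\ell_1(g),\dots,\ell_p(g)\big)\ge\frac{|\ell(\psi)|}{\|\psi\|_g}.\tag{2.3}$$

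Our hypothesis on bandlimited processes is the following.

**(G)** The process $g$ is real, centered, stationary and Gaussian. Its spectral measure is supported in $[-\pi,\pi]$ and dominates a positive multiple of Lebesgue measure on some interval.

Such a process lies in $\mathcal B$ almost surely. Let $\Omega$ be the union of that interval and its reflection. Fourier inversion and the Cauchy–Schwarz inequality give $\|\psi\|_g\le C\|\psi\|_2$ for every real Schwartz function $\psi$ with spectrum in $\Omega$.

Fix $\kappa$ with $\kappa(0)=1$ whose Fourier transform is even, nonnegative, supported in $\Omega$, and made of two rescaled copies of the bump $e^{-1/(1-x^2)}$. Positivity and the standard derivative bounds for this bump give

$$\kappa(x)\ge\tfrac12\ \text{ for }|x|\le\tfrac13,\qquad\|x^p\kappa\|_2\le(Cp)^{2p}\ \text{ for }p\ge1.\tag{2.4}$$

A polynomial times a translate of $\kappa$ again has spectrum in $\Omega$.

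Let $D_\lambda h(t)=\lambda\big(h(t+\frac1{2\lambda})-h(t-\frac1{2\lambda})\big)$. Then $D_\lambda^rh(t)$ is $r!$ times the divided difference of $h$ at $r+1$ nodes centered at $t$ with spacing $1/\lambda$. Also $\|D_\lambda h\|_2\le\pi\|h\|_2$ for $h\in\mathcal B\cap L^2$.

For $r\ge1$, let $\Sigma_n^\lambda(f)$ be the solution of $\Delta^r\Sigma_n=f(n/\lambda)$ that vanishes for $1-r\le n\le0$. Uniqueness of this solution shows that

$$\Sigma_n^\lambda(D_\lambda^r\chi)=\lambda^r\chi(t_n^\lambda)\quad\text{for all }n,\qquad\text{provided }\chi(t_i^\lambda)=0\text{ for }1-r\le i\le0.\tag{2.5}$$

Since $q_n/\delta-\frac12$ is an integer, the phases of the modulator (1.1) may be taken to be

$$S_n^\lambda=\tfrac12+\delta^{-1}\Sigma_n^\lambda(f-\delta/2).\tag{2.6}$$

## 3. Conditional variance of a single phase

Fix an integer $r\ge0$ and an open interval $I$. A *sample* is a pair $\nu=(n,\lambda)$ whose time $t_\nu=(n+r/2)/\lambda$ lies in $I$. It is *initial* if $1-r\le n\le0$. For large $L$ we always write

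$$k=\lceil(\log L)^{1/3}\rceil,\qquad K=(\log L)^{1/10}.$$

Thus $K^2=o(k)$ and $e^{Ck^2}=L^{o(1)}$.

Consider jointly Gaussian phases $S_\nu=S_n^\lambda$ that depend measurably on $\lambda$. Their means are arbitrary, except that $S_\nu=\frac12$ for initial samples. They define $\Pi_\lambda$ on $I\times\mathbb R$ by (1.4). We call the phases *admissible on $I$* if the following two conditions hold.

**(A1)** There is $c>0$ such that $\operatorname{sd}(S_\nu)\ge c$ for all non-initial $\nu$.

**(A2)** Let $L$ be sufficiently large and let $\lambda\ne\lambda'$ lie in $[L,2L]$. Take samples $\nu,\nu',\nu_1,\dots,\nu_p$, with $p\le k$, of rate $\lambda$ or $\lambda'$ and with times in $[-K,K]$. Suppose that $t_\nu$ has distance at least $e^{-2k}$ from $0$ and from every $t_{\nu_i}$, and that $s=|t_\nu-t_{\nu'}|\ge L^{-3/2}$. Then

$$\operatorname{sd}(S_\nu\mid S_{\nu'},S_{\nu_1},\dots,S_{\nu_p})\ge L^{7/8}\min\{s,L^{-1/2}\}.$$

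**Lemma 3.1.** *Let $r=0$. Let $F_0,u,v$ be continuous on a bounded interval $I$, with $|u|\le C$, $|u(t)-u(t')|\ge c|t-t'|$ and $|v|\ge c$. Put*

$$F=F_0+v\sum_{j\ge0}\sigma_j\xi_ju^j,$$

*where the $\xi_j$ are independent standard Gaussians, $\sigma_j\ge e^{-C(1+j^2)}$ and $\sum_j\sigma_j\sup|u|^j<\infty$. For every $\gamma\in\mathbb R$, the phases $S_n^\lambda=\lambda F(n/\lambda)-\gamma$ are admissible on $I$.*

*Proof.* The term $j=0$ gives (A1). For (A2), let $g=F-F_0$ and

$$\psi=v\cdot(u-u(t_{\nu'}))\prod_i(u-u(t_{\nu_i}))=v\sum_{j\le k+1}a_ju^j.$$

The Cauchy–Schwarz inequality gives $\|\psi\|_g^2\le\sum a_j^2/\sigma_j^2\le e^{Ck^2}$. Also $|\psi(t_\nu)|\ge se^{-Ck^2}$. By (2.3), the conditional standard deviation is at least $L^{1-o(1)}s$. ∎

**Lemma 3.2.** *Let $r\ge1$ and $f=f_0+g$, where $f_0$ is a continuous function and $g$ satisfies (G). Then the phases (2.6) are admissible on $\mathbb R$.*

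*Proof.* For (A1), take $\chi(x)=\kappa(x-t_n^\lambda)\prod_{i=1-r}^0(x-t_i^\lambda)$ and $\psi=D_\lambda^r\chi$. By (2.5), for non-initial $n$,

$$|\Sigma_n^\lambda(\psi)|=|n(n+1)\cdots(n+r-1)|\ge c(1+|n|)^r.$$

Since $\|\psi\|_g\le C(1+|n|)^r$, condition (A1) follows.

For (A2), attach to each sample $\mu$ of rate $\lambda$ the set $X_\mu$ of $r+1$ nodes centered at $t_\mu$ with spacing $1/\lambda'$. For samples of rate $\lambda'$ use spacing $1/\lambda$. Let $Q_\mu$ be the monic polynomial whose roots are these nodes.

Suppose that $\chi$ vanishes on the nodes of the $2r$ initial samples, and put $\psi=D_\lambda^rD_{\lambda'}^r\chi$. Applying (2.5) at each rate gives

$$\Sigma_\mu(\psi)=r!\,\lambda_\mu^r\,\chi[X_\mu],\tag{3.1}$$

where $\lambda_\mu$ is the rate of $\mu$ and square brackets denote divided differences.

Let $A(x)=\kappa(x-t_\nu)\prod_\mu Q_\mu(x)$, where $\mu$ runs over $\nu_1,\dots,\nu_p$ and the initial samples. The product has degree $O(k)$. Its roots lie in $[-K-1,K+1]$ and have distance at least $e^{-2k}/2$ from $X_\nu=\{x_0,\dots,x_r\}$. Hence $|A|\ge e^{-Ck^2}$ on $X_\nu$.

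By (2.4), the $L^2$ norms of $A$ and of the two functions $\chi$ chosen below are at most $e^{Ck^2}$. Thus $\|\psi\|_g\le e^{Ck^2}$. Since $A$ is bandlimited, its derivatives of order at most $r$ are also bounded by $e^{Ck^2}$.

If $s\le L^{-1/4}$, take $\chi=Q_{\nu'}A$. The Leibniz rule gives

$$\chi[X_\nu]=\sum_{j=0}^rQ_{\nu'}[x_0,\dots,x_j]\,A[x_j,\dots,x_r].$$

Because $Q_{\nu'}$ is monic of degree $r+1$, we have $Q_{\nu'}[x_0,\dots,x_r]=(r+1)(t_\nu-t_{\nu'})$. For $j<r$, the mean value theorem for divided differences and the bounds $L^{-3/2}\le s\le L^{-1/4}$ give

$$|Q_{\nu'}[x_0,\dots,x_j]|\le C(s+1/L)^2\le CL^{-1/4}s.$$

The term $j=r$ therefore dominates, and $|\chi[X_\nu]|\ge se^{-Ck^2}$.

If $s>L^{-1/4}$, take $\chi(x)=(x-x_1)\cdots(x-x_r)Q_{\nu'}(x)A(x)$. Then

$$|\chi[X_\nu]|=|Q_{\nu'}(x_0)A(x_0)|\ge L^{-(r+1)/4}e^{-Ck^2}.$$

In both cases $\chi$ vanishes on the nodes of all the conditioning samples. By (2.3) and (3.1), the conditional standard deviation is at least $L^{1-o(1)}s$ in the first case. In the second it is at least $L^{r-(r+1)/4-o(1)}\ge L^{1/2-o(1)}$. ∎

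## 4. Consistent reconstruction and point processes

### 4.1. Worst case error and separating functions

For a configuration $\Pi$ in the plane, put

$$w_\lambda(\Pi)=\sup\{|D_\lambda^rH(t_0)|:H\in P(\Pi)\}.$$

Suprema of this kind are universally measurable by the projection theorem.

**Lemma 4.1.** *If $f\in\mathcal B$, then $W_\lambda=\delta\lambda^{-r-1}w_\lambda(\Pi_\lambda)$.*

*Proof.* The condition $|u_n+h(t_n^\lambda)|\le\delta/2$ for all $n$ says exactly that $H=\lambda h/\delta$ separates $\Pi_\lambda$. When it holds, $f+\lambda^{-r}D_\lambda^rh$ is consistent.

Conversely, let $\widetilde f$ and $\widetilde u$ satisfy (1.2). On $\mathcal B$, the operator $D_\lambda$ is differentiation composed with an invertible Fourier multiplier, so it is surjective. Choose $h\in\mathcal B$ with $\widetilde f-f=\lambda^{-r}D_\lambda^rh$. The sequence $\widetilde u_n-u_n-h(t_n^\lambda)$ is annihilated by $\Delta^r$, so it is a polynomial of degree less than $r$ in $t_n^\lambda$. After adding this polynomial to $h$, we have $\widetilde u_n=u_n+h(t_n^\lambda)$. ∎

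Fix a real Schwartz function $\kappa_0$ whose Fourier transform equals $1$ near $[-\pi,\pi]$. Choose $0<\eta\le\frac12$ with $4\eta\int|\kappa_0'(x)|(1+|x|)\,dx<1$, and let $I_j=[j\eta,(j+1)\eta]$. Let $G_j(\Pi)$ be the infimum of those $x$ for which $\Pi$ meets both $I_j\times(0,x]$ and $I_j\times[-x,0]$. Put

$$M(\Pi)=\sup_{j\in\mathbb Z}\frac{G_j(\Pi)}{1+|j|}.$$

**Lemma 4.2.** *Every $H\in P(\Pi)$ satisfies $|H^{(i)}(t)|\le C_iM(\Pi)(1+|t|)$ for all $i\ge0$ and $t\in\mathbb R$. In particular, $w_\lambda(\Pi)\le C(1+|t_0|)M(\Pi)$.*

*Proof.* Assume $H\ne0$, and choose $p>0$ with $H(t)=o(|t|^p)$. The weight $\omega_\epsilon(t)=(1+|t|)(1+\epsilon|t|)^p$ is submultiplicative, and $|H|/\omega_\epsilon$ attains its maximum at some point $t_*$. Since $H'=H*\kappa_0'$, for small $\epsilon$ and $|t-t_*|\le1$ we have

$$|H'(t)|\le2(1+\epsilon)^p\,|H(t_*)|\int|\kappa_0'|\,\omega_\epsilon\le\frac{|H(t_*)|}{2\eta}.$$

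So on an interval $I_j$ containing $t_*$, the function $H$ has constant sign and $|H|\ge|H(t_*)|/2$. Separation forces $|H(t_*)|\le2G_j$. Hence $|H|\le CM(\Pi)\,\omega_\epsilon$. Letting $\epsilon\to0$ proves the case $i=0$. The other cases follow from $H^{(i)}=H*\kappa_0^{(i)}$. ∎

### 4.2. Passage to the Poisson limit

For integers $T\ge1$, let

$$R_T=\bigcup_{|j|\ge T}[j-\tfrac12,j+\tfrac12)\times[-|j|^{-21},|j|^{-21}].$$

This region has area $O(T^{-20})$. Let $T(\Pi)$ be the least $T$ for which $\Pi$ avoids $R_T$, with $T(\Pi)=\infty$ if there is none.

**Lemma 4.3.** *Let $\Pi$ be the unit intensity Poisson process. Then $\mathcal W_r>0$ almost surely, and all moments of $\mathcal W_r$ are finite. Almost surely, the supremum (1.5) is unchanged if $H$ is restricted to Schwartz functions.*

*Proof.* Since $\Pr[G_j>x]\le2e^{-\eta x}$, all moments of $M(\Pi)$ are finite. By Lemma 4.2 the same holds for $\mathcal W_r$. Almost surely $T(\Pi)<\infty$ and no point of $\Pi$ lies on the horizontal axis. A small multiple of any Schwartz function in $\mathcal B$ then separates $\Pi$, so $\mathcal W_r>0$.

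For $0<\sigma<1$, let $\mathcal W(\sigma)$ be the supremum (1.5) restricted to $H$ with spectrum in $[-\sigma\pi,\sigma\pi]$. The map $(t,y)\mapsto(t/\sigma,\sigma y)$ preserves the law of $\Pi$, and it carries the graph of $H$ to the graph of $\sigma H(\sigma\,\cdot)$. Thus $\mathcal W(\sigma)$ has the law of $\sigma^{r+1}\mathcal W_r$. The increasing limit of $\mathcal W(\sigma)$ as $\sigma\uparrow1$ is at most $\mathcal W_r$ and has the same law, so it equals $\mathcal W_r$ almost surely.

Finally, fix a Schwartz function $\phi\in\mathcal B$ with $0\le\phi\le1=\phi(0)$. Suppose that $H\in P(\Pi)$ has spectrum in $[-\sigma\pi,\sigma\pi]$. For $\epsilon\le1-\sigma$, the product $H(t)\phi(\epsilon t)$ is a Schwartz function in $P(\Pi)$. Its $r$th derivative at $0$ tends to $H^{(r)}(0)$ as $\epsilon\to0$. ∎

**Lemma 4.4.** *Let $(\lambda_i,\Pi_i)$ be random pairs such that $\lambda_i\to\infty$ in probability and $\Pi_i$ converges in law to the unit intensity Poisson process. Suppose that*

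$$\lim_{x\to\infty}\limsup_{i\to\infty}\Pr[M(\Pi_i)+T(\Pi_i)>x]=0.\tag{4.1}$$

*Then, for every $t_0$, the variable $w_{\lambda_i}(\Pi_i)$ converges in law to $\mathcal W_r$.*

*Proof.* Pass to a subsequence and apply Skorokhod's representation theorem to $(1/\lambda_i,\Pi_i,M(\Pi_i),T(\Pi_i))$. We may then assume that, almost surely, $\lambda_i\to\infty$, $\Pi_i\to\Pi$, and $M(\Pi_i)$ and $T(\Pi_i)$ are eventually bounded. Put $w=\sup_{H\in P(\Pi)}|H^{(r)}(t_0)|$. By translation invariance, $w$ has the law of $\mathcal W_r$ and Lemma 4.3 applies to it.

By Lemma 4.2, any sequence $H_i\in P(\Pi_i)$ has a subsequence that converges locally uniformly, with all derivatives, to some $H\in\mathcal B$. Every point of $\Pi$ lies off the axis and is a limit of points of $\Pi_i$, so $H\in P(\Pi)$. This proves $\limsup w_{\lambda_i}(\Pi_i)\le w$.

Now let $H\in P(\Pi)$ be a Schwartz function, and let $0<\epsilon<1$. The closed region between the axis and the graph of $(1-\epsilon)H$ contains no point of $\Pi$. For every $T$, this region is the union of a compact set and a subset of $R_T$. It therefore contains no point of $\Pi_i$ for large $i$, and so $(1-\epsilon)H\in P(\Pi_i)$. Lemma 4.3 now gives $\liminf w_{\lambda_i}(\Pi_i)\ge w$. ∎

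## 5. The Poisson law for general phases

An *$L$-test function* is a function $w$ with values in $[0,1]$ that is a linear combination of at most $\log L$ indicators of axis-parallel rectangles in $(I\cap[-K,K])\times[-K,K]$.

**Theorem 5.1.** *Suppose that the Gaussian phases $(S_\nu)$ are admissible on $I$.*

*(a) Almost surely, $(\Pi_\lambda)$ obeys the Poisson law on $I$.*

*(b) Fix $1<\theta\le2$. For each $L=\theta^i$, fix a deterministic family of at most $\log L$ many $L$-test functions. Almost surely, for all large $i$, every $w$ in that family satisfies*

$$\big|\langle V_\lambda(w)\rangle_{L,\theta}-e^{-\int w}\big|\le e^{-k/8}.$$

*Proof.* Fix an $L$-test function $w$ and distinct rates $\lambda,\lambda'\in[L,2L]$. Steps I–IV estimate $\mathbb E[V_\lambda(w)V_{\lambda'}(w)]$. Only samples of these two rates with times in $[-K,K]$ are involved.

*Step I.* We write the expectation as the probability of having no hits. Each sample contributes at most one point to the support of $w$. Given the phases, declare the samples to be *hits* independently, each with probability equal to the value of $w$ at that point, or with probability zero if there is no such point. Then

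$$\mathbb E[V_\lambda(w)V_{\lambda'}(w)]=\Pr[\text{there are no hits}].$$

If $S_\nu$ were uniform modulo 1, then $\nu$ would be a hit with probability

$$p_\nu=\frac1{\lambda_\nu}\int w(t_\nu,y)\,dy\le\frac{2K}L.$$

The function $t\mapsto\int w(t,y)\,dy$ is a step function with at most $2\log L$ breakpoints. Hence

$$\sum_\nu p_\nu=2\int w+O(KL^{-1}\log L).$$

*Step II.* We discard some samples. Define the blocks

$$B_j=[\,je^{-k}+e^{-2k},\ (j+1)e^{-k}-e^{-2k}\,],\qquad j\in\mathbb Z.$$

Discard the $O(KLe^{-k})$ samples whose times lie in no block. Also discard each sample of rate $\lambda$ whose time is within $L^{-3/2}$ of the time of a sample of rate $\lambda'$. Let $N=N(\lambda,\lambda')$ be the number of samples of this second kind.

By (A1) and (2.2), a sample is a hit with probability at most $Cp_\nu$. Initial samples are never hits. So the probability that some discarded sample is a hit is $O(K^2e^{-k}+KN/L)$.

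Let $Z_j$ be the number of hits among the retained samples in $B_j$. Let $\Lambda_j$ be the sum of their $p_\nu$, and let $\Lambda=\sum_j\Lambda_j$. Then

$$\Lambda_j\le CKe^{-k},\qquad\Lambda\le CK^2,\qquad\Lambda=2\int w+O(K^2e^{-k}+KN/L).\tag{5.1}$$

*Step III.* We estimate correlations between blocks. Let $J$ be a set of at most $k$ block indices, and choose one retained sample in each of these blocks. Reveal their phases one at a time. By (A2), each conditional standard deviation is at least $L^{3/8}$. By (2.2), all the chosen samples are hits with probability $(1+O(1/L))\prod p_\nu$. Summing over the choices gives

$$\mathbb E\prod_{j\in J}Z_j=(1+O(1/L))\prod_{j\in J}\Lambda_j.\tag{5.2}$$

Now fix $i\in J$, and let $\nu'$ be the sample chosen in $B_i$. Reveal last the phase of a second retained sample $\nu$ in $B_i$. By (A2) and (2.2), its conditional probability of being a hit is at most

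$$p_\nu\Big(2+\frac{L^{-7/8}}{|t_\nu-t_{\nu'}|}\Big).$$

The retained times lie on two grids of spacing at least $1/(2L)$, and they are $L^{-3/2}$-separated. Thus $\sum_{\nu\ne\nu'}|t_\nu-t_{\nu'}|^{-1}\le CL^{3/2}$. The conditional probabilities therefore sum to at most $2\Lambda_i+CKL^{-3/8}\le CKe^{-k}$, and

$$\mathbb E\Big[Z_i(Z_i-1)\prod_{j\in J\setminus\{i\}}Z_j\Big]\le CKe^{-k}\prod_{j\in J}\Lambda_j.\tag{5.3}$$

Put $Y_j=\min\{Z_j,1\}$. Telescoping gives

$$0\le\prod_{j\in J}Z_j-\prod_{j\in J}Y_j\le\sum_{i\in J}Z_i(Z_i-1)\prod_{j\in J\setminus\{i\}}Z_j.$$

By (5.2) and (5.3),

$$\mathbb E\prod_{j\in J}Y_j=\big(1+O(kKe^{-k})\big)\prod_{j\in J}\Lambda_j\qquad\text{whenever }|J|\le k.\tag{5.4}$$

*Step IV.* We apply inclusion–exclusion. The Bonferroni inequalities give

$$\Big|\Pr[\text{all }Y_j=0]-\sum_{|J|<k}(-1)^{|J|}\,\mathbb E\prod_{j\in J}Y_j\Big|\le\sum_{|J|=k}\mathbb E\prod_{j\in J}Y_j\le\frac{2\Lambda^k}{k!}.$$

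The same inequalities hold for independent Bernoulli variables with means $\Lambda_j$. Comparing the two by (5.4), we obtain

$$\Big|\Pr[\text{all }Y_j=0]-\prod_j(1-\Lambda_j)\Big|\le CkKe^{-k}e^{\Lambda}+\frac{3\Lambda^k}{k!}.$$

Since $\Lambda=o(k)$, the right side is $O(e^{-k/2})$. Also $\prod_j(1-\Lambda_j)=e^{-\Lambda}+O(\sum_j\Lambda_j^2)$. Together with Step II this yields

$$\mathbb E[V_\lambda(w)V_{\lambda'}(w)]=e^{-2\int w}+O\big(e^{-k/2}+KN(\lambda,\lambda')/L\big).\tag{5.5}$$

The same argument with a single rate needs no discards of the second kind, and gives

$$\mathbb EV_\lambda(w)=e^{-\int w}+O(e^{-k/2}).\tag{5.6}$$

*Step V.* We bound $N(\lambda,\lambda')$ on average over $\lambda'$. If the sample $(n,\lambda)$ is counted by $N$, then the integer $a=2n+r$ satisfies

$$|a|\le4KL,\qquad\operatorname{dist}(a\lambda',\lambda\mathbb Z)\le8L^{1/2}.\tag{5.7}$$

The value $a=0$ accounts for at most one sample. For each $a\ne0$, the set of real $\lambda'\in[L,2L]$ satisfying (5.7) has measure $O(L^{1/2})$.

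If $\lambda'$ is restricted to the integers, then $a\lambda'$ belongs to a fixed set of $O(KL^{3/2})$ nonzero integers of size $O(KL^2)$. By the divisor bound, each of them has $L^{o(1)}$ factorizations. For either kind of average, the mean of $N(\lambda,\lambda')$ over $\lambda'\in[L,\theta L]$ is therefore at most $L^{1/2+o(1)}$.

*Step VI.* Average (5.5) and (5.6) over the rates. The diagonal $\lambda=\lambda'$ contributes $O(1/L)$, so

$$\mathbb E\big|\langle V_\lambda(w)\rangle_{L,\theta}-e^{-\int w}\big|^2\le Ce^{-k/2}.$$

By Chebyshev's inequality, the estimate in (b) fails at scale $L$ with probability at most $Ce^{-k/4}\log L$. This is summable along $L=\theta^i$, and the Borel–Cantelli lemma proves (b).

For (a), apply (b) to every $\theta=2^{1/p}$, $p\in\mathbb N$, and to each of the countably many $[0,1]$-valued step functions with rational data and compact support in $I\times\mathbb R$. Any continuous $w$ as in (2.1) lies between two such functions with nearly equal integrals, and $V_\lambda(w)$ is monotone in $w$. So, almost surely, (2.1) holds along the intervals $[2^{i/p},2^{(i+1)/p}]$ for all $w$ and $p$.

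For fixed $\theta>1$, every interval $[L,\theta L]$ is a union of such intervals and a remainder of relative size $O(1/p)$. Since $0\le V_\lambda\le1$, letting $L\to\infty$ and then $p\to\infty$ proves (a). ∎

## 6. The limit law for Sigma-Delta modulation

Convergence of moments requires one more estimate, which controls very large gaps.

**Lemma 6.1.** *Let $f$ be as in Lemma 3.2. For every integer $m\ge1$ there is $C$ such that, for all sufficiently large $\lambda$,*

$$\forall j\in\mathbb Z,\ \forall x>0,\qquad\Pr[G_j(\Pi_\lambda)>x]\le Cx^{-m}.$$

*Proof.* Since $G_j\le\lambda$, we may assume $x\le\lambda$. It suffices to bound the probability that a given arc $U\subset\mathbb R/\mathbb Z$ of length $x/\lambda$ contains no phase $S_n$ with $t_n\in I_j$. We omit the superscript $\lambda$.

Choose $m$ subintervals $J_1,\dots,J_m$ of $I_j$, each of length $\ell=\eta/(2m+5)$, at distance at least $\ell$ from one another and from $0$. Let $\phi$ be the tent function of height one on $U$, and put

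$$X_i=\sum_{t_n\in J_i}\Big(\phi(S_n)-\int\phi\Big).$$

If $U$ is missed, then $|X_i|\ge cx$ for all $i$. So it is enough to prove that $\mathbb E\prod_iX_i^2\le Cx^m$.

Take $t_{n_i},t_{n_i'}\in J_i$ and nonzero integers $a_i,a_i'$. Let $Y=\sum_i(a_iS_{n_i}+a_i'S_{n_i'})$. We claim that

$$\operatorname{Var}Y\ge c\sum_i\big((a_i+a_i')^2+(n_i-n_i')^2\big).\tag{6.1}$$

Fix $i$ and let

$$A(t)=\kappa(t-t_{n_i})\prod_{l\ne i}(t-t_{n_l})(t-t_{n_l'})\prod_{n=1-r}^0\frac{t-t_n}{t_{n_i}-t_n}.$$

Uniformly in $j$ and in large $\lambda$, we have $|A|\ge c$ and $|A'|\le C$ on $J_i$. Also $\|(1+|t-t_{n_i}|)A\|_2\le C$. We test $Y$ against $\psi=D_\lambda^r(QA)$ for two affine functions $Q$, using (2.5) and the definition of $\|\psi\|_g$.

First let $Q$ agree with $1/A$ at $t_{n_i}$ and $t_{n_i'}$, with $Q$ constant if these points coincide. Its slope is bounded, so $\operatorname{sd}Y\ge c\lambda^r|a_i+a_i'|$. Next let $Q(t)=t-t_{n_i}$. This gives $\operatorname{sd}Y\ge c\lambda^{r-1}|a_i'||n_i-n_i'|$. Summing the squares over $i$ proves (6.1).

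Now expand $\phi$ in its absolutely convergent Fourier series. Since $|\mathbb Ee^{2\pi\mathrm iY}|=e^{-2\pi^2\operatorname{Var}Y}$, inequality (6.1) gives

$$\mathbb E\prod_iX_i^2\le\prod_i\Big(\sum_{t_n,t_{n'}\in J_i}e^{-c(n-n')^2}\sum_{a,a'}|\widehat\phi(a)\widehat\phi(a')|\,e^{-c(a+a')^2}\Big)\le\big(C\lambda\|\phi\|_2^2\big)^m\le Cx^m.\qquad∎$$

**Theorem 6.2.** *Let $r\ge1$, $\delta>0$ and $f=f_0+g$, where $f_0\in\mathcal B$ and $g$ satisfies (G). For almost every $g$, the modulator (1.1) has the following properties.*

*(a) The configurations $\Pi_\lambda$ obey the Poisson law on $\mathbb R$.*

*(b) For every $t_0$ and every $\theta>1$, the law of $\delta^{-1}\lambda^{r+1}W_\lambda$ under $\langle\cdot\rangle_{L,\theta}$ converges, with all moments, to the law of $\mathcal W_r$. In particular, (1.6) holds.*

*The same limit, with all moments, is obtained as $\lambda\to\infty$ in the noise model, where the $u_n$ are independent and uniform on $[-\delta/2,\delta/2)$ and $q_n=f(n/\lambda)-\Delta^ru_n$.*

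*Proof.* Part (a) follows from Lemma 3.2 and Theorem 5.1. By Lemmas 4.1, 4.2 and 4.4, part (b) requires only two further facts. Almost surely, every moment of $M(\Pi_\lambda)$ under the average must stay bounded as $L\to\infty$, and $T(\Pi_\lambda)$ must be tight in the sense of (4.1).

Each interval $[L,\theta L]$ is covered by boundedly many dyadic intervals of comparable length. So we may take $\theta=2$ and $L=2^i$, and we write $\langle\cdot\rangle$ for the average. Note that $K^{-20}=(\log L)^{-2}$ is summable in $i$.

*Step I.* We bound the moments of $M$. Fix $p\ge21$, and use

$$M^p\le\sum_j\frac{G_j^p}{(1+|j|)^p}.$$

By Lemma 6.1, the terms with $|j|>K$ or $G_j>K$ have total expectation $O(K^{-20})$. Their average over $\lambda$ therefore tends to zero almost surely.

For the other terms, apply Theorem 5.1(b) to the indicators of $I_j\times(0,x]$ and $I_j\times[-x,0]$, for integers $|j|\le K$ and $1\le x\le K$. Almost surely, for large $i$, all these $j$ and $x$ satisfy

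$$\langle\mathbf 1_{G_j>x}\rangle\le2e^{-\eta x}+2e^{-k/8}.$$

Hence $\langle G_j^p\mathbf 1_{G_j\le K}\rangle\le C+CK^{p+1}e^{-k/8}\le C$. Summing over $j$ gives $\limsup\langle M^p\rangle<\infty$.

*Step II.* We prove tightness of $T$. By (A1), (2.2) and a union bound, $\Pi_\lambda$ meets $R_{\lfloor K\rfloor}$ with probability $O(K^{-20})$. So the proportion of rates for which this happens tends to zero almost surely.

Apply Theorem 5.1(b) to the indicators of $R_T\setminus R_{\lfloor K\rfloor}$ for $T\le K$. It follows that almost surely, for every $T$,

$$\limsup_{i\to\infty}\,\langle\mathbf 1_{T(\Pi_\lambda)>T}\rangle\le\operatorname{area}(R_T)\le CT^{-20}.$$

This proves (b).

*Step III.* In the noise model, Lemma 4.1 holds with $S_n^\lambda=u_n/\delta+\frac12$. The columns of $\Pi_\lambda$ are independent, so $\mathbb EV_\lambda(w)=\prod_\nu(1-p_\nu)\to e^{-\int w}$. For large $\lambda$ we also have $\Pr[G_j>x]\le2e^{-\eta x/2}$ and $\Pr[T(\Pi_\lambda)>T]\le CT^{-20}$. Lemmas 4.2 and 4.4 give the last assertion. ∎

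The Poisson law also identifies the whole error polytope in the finite dimensional setting of [18].

**Corollary 6.3 (Finite frames).** *Let $\varphi=\varphi_0+(g_1,\dots,g_d)$, where $\varphi_0:\mathbb R\to\mathbb R^d$ is continuous and the $g_i$ are independent copies of a process satisfying (G). Fix $x\ne0$, and run (1.1) on $f=\langle x,\varphi\rangle$ at the integer rate $N$. Let*

$$P_N=\{z\in\mathbb R^d:|u_n+\langle z,\Sigma_n^N(\varphi)\rangle|\le\delta/2\ \text{ for }1\le n\le N\}$$

*be the error polytope for the first $N$ outputs with known initial state. Let $\Phi$ be the $r$-fold integral of $\varphi$ from $0$. For almost every $\varphi$, if $N$ is uniform among the integers in $[L,2L]$, then $\delta^{-1}N^{r+1}P_N$ converges in law, in the Hausdorff metric, to*

$$Z=\{z\in\mathbb R^d:\langle z,\Phi\rangle\text{ separates }\Pi\cap([0,1]\times\mathbb R)\}.$$

*Independent uniform $u_n$ give the same limit.*

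*Proof.* Lemma 3.2 and Theorem 5.1 give the Poisson law. Riemann sums show that $N^{-r}\Sigma_n^N(\varphi)-\Phi(t_n^N)\to0$ uniformly for $1\le n\le N$.

The components of $\Phi$ are almost surely linearly independent on $[0,1]$. Hence every ray from the origin is cut by the constraint of some Poisson point. By compactness of the sphere, finitely many constraints already bound $Z$. Only finitely many constraints meet any bounded set, and $0$ is interior to $Z$. The polytope thus depends continuously on finitely many constraints, and the continuous mapping theorem applies. The same argument applies to independent uniform $u_n$. ∎

If $r=1$ and $|f|<\delta/2$ on $[0,1]$, then the outputs used in Corollary 6.3 all equal $\pm\delta/2$. On that event the corollary describes the one-bit first order modulator.

## 7. Lattice points and surfaces of revolution

In this section $r=0$, and averages are over real $\lambda$. The $\xi_j$ are independent standard Gaussians, and the numbers $\sigma_j$ satisfy

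$$e^{-C(1+j^2)}\le\sigma_j\le C2^{-j}.\tag{7.1}$$

Thus $\sum\sigma_j\xi_jz^j$ is almost surely analytic for $|z|<2$.

Let $F\in C^1[\alpha,\beta]$, and put $J(t)=F(t)-tF'(t)$. If $J>0$, then the graph $\Gamma$ of $F$ is star-shaped. Each point of the cone over $\Gamma$ is then uniquely of the form $\rho\,(t,F(t))$ with $\rho>0$. The next lemma is deterministic.

**Lemma 7.1.** *Suppose that $J>0$ on $[\alpha,\beta]$. Suppose also that the configurations with phases $S_n^\lambda=\lambda F(n/\lambda)-\gamma$ obey the Poisson law on $(\alpha,\beta)$. To each $(n,m)\in\mathbb Z^2$ with $(n,m+\gamma)=\rho\,(t,F(t))$ in the cone, attach a level*

$$E_{n,m}=\rho^2+e(t)+o(1)\qquad(\rho\to\infty),$$

*where $e$ is continuous on $[\alpha,\beta]$. Then, under $\langle\cdot\rangle_{L,\theta}$, the points $E_{n,m}-\lambda^2$, counted with multiplicity, converge in law to a Poisson process on $\mathbb R$ of intensity $\frac12\int_\alpha^\beta J$.*

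*Proof.* Fix a bounded window for $E_{n,m}-\lambda^2$. There are $O(\epsilon L^2+L)$ lattice points with $\rho\le2\theta L$ whose parameter $t$ is within $2\epsilon$ of an endpoint. Each of their levels lies in the window for a proportion $O(L^{-2})$ of the rates. So, up to an event of probability $O(\epsilon)+o(1)$, we may restrict to $n/\lambda\in[\alpha+\epsilon,\beta-\epsilon]$.

The derivative of $\rho\mapsto\rho F(n/\rho)$ is $J(n/\rho)$, which is bounded above and below. Consider the height

$$y=\lambda(m-S_n^\lambda)=\lambda\big(\rho F(n/\rho)-\lambda F(n/\lambda)\big).$$

It is bounded exactly when $\rho-\lambda=O(1/\lambda)$. In that case $y=\frac12(\rho^2-\lambda^2)J(n/\lambda)+o(1)$, and therefore

$$E_{n,m}-\lambda^2=\frac{2y}{J(n/\lambda)}+e(n/\lambda)+o(1).$$

The map $(t,y)\mapsto2y/J(t)+e(t)$ is continuous and proper on $[\alpha+\epsilon,\beta-\epsilon]\times\mathbb R$. It carries the unit intensity Poisson process to a Poisson process of intensity $\frac12\int_{\alpha+\epsilon}^{\beta-\epsilon}J$. Let $L\to\infty$ and then $\epsilon\to0$. ∎

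**Theorem 7.2.** *Let $[\alpha,\beta]\subset[-1,1]$ and $F_0\in C^1[\alpha,\beta]$. Let $\Gamma$ be the graph of $F(t)=F_0(t)+\sum_j\sigma_j\xi_jt^j$, with $\sigma_j$ as in (7.1). The following holds almost surely on the event that $J>0$ on $[\alpha,\beta]$.*

*For all $c_1<c_2$ and $\theta>1$, if $R$ is uniform in $[L,\theta L]$ and $L\to\infty$, then the number of integer points in*

$$\bigcup\{\rho\,\Gamma:\ R+c_1/R\le\rho\le R+c_2/R\}$$

*converges in law to a Poisson variable with mean $(c_2-c_1)\int_\alpha^\beta J$.*

*Proof.* Lemma 3.1, with $u(t)=t$ and $v=1$, and Theorem 5.1 give the Poisson law. Apply Lemma 7.1 with $\gamma=0$ and $E_{n,m}=\rho^2$. The strip corresponds to $2c_1+o(1)\le\rho^2-R^2\le2c_2+o(1)$. ∎

If $F_0$ is analytic, then so is $\Gamma$. For example, Theorem 7.2 gives strictly convex analytic arcs that satisfy Sinai's conjecture and are arbitrarily close to an arc of a circle centered at the origin.

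We turn to Laplace spectra. Let $z\in[-1,1]$ and $\vartheta$ be the height and longitude on the unit sphere. For $b\in C^\infty[-1,1]$, consider the metric

$$\frac{a(z)^2}{1-z^2}\,dz^2+(1-z^2)\,d\vartheta^2,\qquad a(z)=1+(1-z^2)\,b(z)>0.\tag{7.2}$$

It equals the round metric plus $b(a+1)\,dz^2$. So it is smooth, and it is analytic when $b$ is. Its parallels have exactly one critical length, the nondegenerate maximum at $z=0$.

The eigenvalues for the angular modes $e^{\pm\mathrm in\vartheta}$ coincide. The *desymmetrized spectrum* consists of the eigenvalues with $n\ge0$. Equivalently, it is the spectrum on functions that are even in $\vartheta$. The classical action is

$$F(t)=\frac1\pi\int_{z^2\le1-t^2}a(z)\,\frac{\sqrt{1-t^2-z^2}}{1-z^2}\,dz,\qquad0\le t\le1.\tag{7.3}$$

We use the Bohr–Sommerfeld expansion for simple surfaces of revolution from [4]; see also [3]. In our coordinates its first two terms read as follows.

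**Theorem 7.3 (Colin de Verdière).** *For a smooth metric (7.2), the desymmetrized spectrum can be listed as $E_{n,m}$, with $n,m\ge0$, so that*

$$E_{n,m}=\rho^2+e(t)+o(1)\quad\text{as }\rho\to\infty,\qquad\text{where }(n,m+\tfrac12)=\rho\,(t,F(t)).$$

*Here $e$ is a continuous function on $[0,1]$ that depends on the metric.*

**Theorem 7.4.** *Let $b_0\in C^\infty[-1,1]$ and $b(z)=b_0(z)+\sum_j\sigma_j\xi_jz^j$, with $\sigma_j$ as in (7.1). Almost surely on the event that $a>0$ on $[-1,1]$, the desymmetrized spectrum $E_1\le E_2\le\cdots$ of (7.2) has the following properties, with $\tau=\operatorname{Area}/(8\pi)$.*

*(a) If $E$ is uniform in $[0,X]$ and $X\to\infty$, then the points $E_i-E$ converge in law to a Poisson process of intensity $\tau$.*

*(b) For every $s>0$,*

$$\lim_{N\to\infty}\frac1N\,\#\{i\le N:\ \tau(E_{i+1}-E_i)>s\}=e^{-s}.$$

*Proof.* *Step I.* We identify the law of the action. Differentiating (7.3) gives, for $0<t<1$,

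$$J(t)=\frac1\pi\int_{z^2<1-t^2}\frac{a(z)\,dz}{\sqrt{1-t^2-z^2}}\ge\min a.$$

By Fubini's theorem, $\frac12\int_0^1J=\frac14\int_{-1}^1a=\tau$. When $b=0$ we have $J=1$ and $F(1)=0$, so $F(t)=1-t$. For general $b$, the substitution $z=x\sqrt{1-t^2}$ gives

$$F(t)=1-t+\frac{1-t^2}\pi\int_{-1}^1b\big(x\sqrt{1-t^2}\big)\sqrt{1-x^2}\,dx.$$

Thus $F\in C^1[0,1]$, and $F$ depends affinely on $b$. We use this formula to define $F$ whether or not $a>0$. The odd powers of $z$ integrate to zero, so the random part of $F$ is

$$(1-t^2)\sum_{j\ge0}c_j\sigma_{2j}\xi_{2j}(1-t^2)^j,\qquad c_j=\frac1\pi\int_{-1}^1x^{2j}\sqrt{1-x^2}\,dx\in[c4^{-j},1].$$

*Step II.* Lemma 3.1 applies on each interval $(\epsilon,1-\epsilon)$, with $u=v=1-t^2$ and $\gamma=\frac12$. By Theorem 5.1, the Poisson law holds almost surely on $(0,1)$.

Fix a realization for which it holds and $a>0$. The correction $e$ in Theorem 7.3 is now a fixed continuous function, so Lemma 7.1 applies. It gives the Poisson limit of intensity $\tau$ for the points $E_i-\lambda^2$, with $\lambda$ uniform in $[L,\theta L]$, for every $\theta>1$.

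If $E=\lambda^2$ is uniform in $[0,X]$, then the density of $\lambda$ varies by a factor at most $\theta$ on each interval $[\theta^{-j-1}\sqrt X,\theta^{-j}\sqrt X]$. Summing over $j\ge0$ and letting $\theta\downarrow1$ proves (a).

*Step III.* Counting lattice points in Theorem 7.3 gives $\#\{E_i\le X\}\sim\tau X$. In particular, the gap containing $X$ has length $o(X)$. Applying (a) to the event that $[E,E+s]$ contains no level, we get

$$\frac1X\sum_{E_i\le X}(E_{i+1}-E_i-s)_+\to e^{-\tau s}\qquad\text{for all }s>0.$$

The left side is convex in $s$, so its one-sided derivatives also converge. Hence

$$\frac1X\,\#\{E_i\le X:\ E_{i+1}-E_i>s\}\to\tau e^{-\tau s},$$

which is (b). ∎

**Corollary 7.5.** *Every smooth metric (7.2), including the round metric, is a $C^\infty$ limit of real-analytic metrics of revolution whose desymmetrized spectra satisfy (a) and (b) of Theorem 7.4.*

*Proof.* Approximate $b$ in $C^\infty[-1,1]$ by polynomials $b_0$. Apply Theorem 7.4 with $\sigma_j=\epsilon2^{-j}$, and let $\epsilon\to0$ along a sequence. ∎
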